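# Asymptotically optimal randomized confidence intervals on the average success probability of dependent Bernoulli trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals are studied for the average conditional success probability of $n$ arbitrarily dependent Bernoulli trials. The intervals must keep their level for every $n$ and every joint distribution. They may use the order of the outcomes and a private random seed, and their size is measured on i.i.d. data as $n\to\infty$. All attainable limit laws are characterized by an optimal stopping condition for Brownian motion. At confidence levels of at least 3/4, dependence costs nonrandomized intervals a factor of about 2 in the error probability, and a uniform random shift lowers this factor to at most 1.33. At sufficiently high confidence levels, no rule gets below 1.29 for the two-sided width, or below 1.25 for the mean one-sided margin. For two-sided 95% intervals, dependence asymptotically requires 31% more rounds without randomization, and between 7% and 12% more with it.

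## I. Introduction

Let $T_1,\dots,T_n\in\{0,1\}$ be drawn in sequence from an arbitrary joint distribution, which we call a *source*. Write

$$q_i=P(T_i=1\mid T_1,\dots,T_{i-1}),\qquad \bar q=\frac1n\sum_{i=1}^n q_i,\qquad \bar T=\frac1n\sum_{i=1}^n T_i. \tag{1}$$

The random variable $\bar q$ is the quantity to be certified when a device may have memory, for instance in a Bell test [3].

A *rule* computes an interval $[\hat q_-,\hat q_+]\subseteq[0,1]$ from the whole string $T=(T_1,\dots,T_n)$ and from a seed independent of $T$. It is *nonrandomized* if it ignores the seed, and *one-sided* if $\hat q_+=1$. Given $\alpha\in(0,1)$, it is *valid* if

$$P(\hat q_-\le\bar q\le\hat q_+)\ge1-\alpha\quad\text{for every source.} \tag{2}$$

We compare valid rules on the i.i.d. source $P_p$, with $p\in(0,1)$ fixed, in units of $s_n=\sqrt{p(1-p)/n}$. The standard Gaussian tail is denoted by $\bar\Phi$ and its inverse by $z$.

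For independent trials, the Buehler-optimal one-sided bound $\hat q^f$ was determined by Mattner and Tasto [2] and by Bancal and Sekatski [1]. For $\alpha\le1/4$, its margin $\bar T-\hat q^f$ is asymptotically $z(\alpha)s_n$. The last section of [1] proposes the same bound for dependent trials, but it does not keep its level there (see Sec. VI). Kato's refinement [5] of the Azuma–Hoeffding inequality [4] is valid, and gives the margin $\sqrt{2\log(1/\alpha)}\,s_n$ when $p$ is guessed correctly. Time-uniform bounds are given in [6].

Recently, Storopoli [7] determined the worst-case joint tails of $n\bar T$ and $n\bar q$ over all horizons. He showed that binomial and Poisson limits lose their level under feedback. He also showed that, for a fixed value of $n\bar q$, halving $\alpha$ repairs the Poisson limit, and that this factor 2 is sharp. No first-order loss occurs when all conditional means are equal [8].

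Here we ask how much of the loss is unavoidable when all rules are allowed. For binomial data, randomization moves the classical bound by at most one count [9]. Under dependence, it turns out to change the leading constant.

More precisely, let $B$ be a standard Brownian motion. The letter $\tau$ always denotes a stopping time with $\tau\le1$, which may use auxiliary randomness independent of $B$. For a random closed interval $J$ independent of $(B,\tau)$, define

$$\operatorname{err}(J)=\sup_\tau P(B_\tau\notin J). \tag{3}$$

Our main result, Theorems 1 and 2, is that the limit laws under $P_p$ of the rescaled intervals

$$J_n=\left[\frac{\bar T-\hat q_+}{s_n},\ \frac{\bar T-\hat q_-}{s_n}\right] \tag{4}$$

of valid rules are exactly those with $\operatorname{err}(J)\le\alpha$. In units of $s_n$, the optimal half-width and the optimal mean one-sided margin are therefore

$$\rho(\alpha)=\sup_\tau\ \min\big\{c:\ P(|B_\tau-u|\le c)\ge1-\alpha\text{ for some }u\in\mathbb R\big\}, \tag{5}$$

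$$\mu(\alpha)=\min\big\{\mathbb EZ:\ Z\ge0,\ \operatorname{err}([-\infty,Z])\le\alpha\big\}. \tag{6}$$

We have no closed form for these constants, but Theorem 3 locates them closely:

$$z\Big(\frac{\alpha}{2\times1.29}\Big)\le\rho(\alpha)\le z\Big(\frac{\alpha}{2\times1.33}\Big),\qquad z\Big(\frac{\alpha}{1.25}\Big)\le\mu(\alpha)\le z\Big(\frac{\alpha}{1.33}\Big). \tag{7}$$

The upper bounds hold for $\alpha\le1/4$, and come from shifting an interval by a uniform random amount. The lower bounds hold for all sufficiently small $\alpha$. For nonrandomized rules and $\alpha\le1/4$, the corresponding factor lies between 1.98 and 2, however the order of the outcomes is used.

## II. Reduction to a stopped Brownian motion

Let $M_i=\sum_{j\le i}(T_j-q_j)$. Since $M_n=n(\bar T-\bar q)$, a rule covers $\bar q$ exactly when $M_n/(ns_n)\in J_n$. We regard intervals $[a,b]$ as points of the compact metrizable space

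$$\mathcal J=\{(a,b):-\infty\le a\le b\le\infty\}.$$

The first lemma bounds the error probability at finite $n$. It uses Skorokhod's embedding [12]. As in [5], it involves a guess $p_0$ whose accuracy has no bearing on validity.

**Lemma 1.** *Fix $p_0\in[0,1]$, $\theta\in(0,1]$, $\epsilon\in(0,1)$ and $v>0$, and define the statistic*

$$\hat v=\frac2{\theta^2}\Big(\log\frac1\epsilon-\sum_{i=1}^n\log\cos\big(\theta(T_i-p_0)\big)\Big). \tag{8}$$

*For every source and every random interval $J$ independent of $T$,*

$$P\big(\hat v\le v\ \text{ and }\ M_n/\sqrt v\notin J\big)\le\operatorname{err}(J)+\epsilon. \tag{9}$$

*Proof.* We realize the source on a Brownian path independent of $J$. Put $\sigma_0=0$. Given $T_1,\dots,T_{i-1}$, let $X_t=q_i+B_t-B_{\sigma_{i-1}}$. Let $\sigma_i$ be the first time $t\ge\sigma_{i-1}$ at which $X_t\in\{0,1\}$, and set $T_i=X_{\sigma_i}$. Then $T$ has the law of the source, and $B_{\sigma_n}=M_n$.

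On $[\sigma_{i-1},\sigma_i]$, the process $e^{\theta^2(t-\sigma_{i-1})/2}\cos(\theta(X_t-p_0))$ is a positive local martingale with initial value at most 1. Its terminal value thus has conditional expectation at most 1. Multiplying over $i$ gives

$$\mathbb E\,e^{\theta^2(\sigma_n-\hat v)/2}\le\epsilon,$$

so $P(\sigma_n>\hat v)\le\epsilon$. When $\sigma_n\le\hat v\le v$, we have $M_n=B_{\sigma_n\wedge v}$. By Brownian scaling, $B_{\sigma_n\wedge v}/\sqrt v$ falls outside $J$ with probability at most $\operatorname{err}(J)$. ∎

Conversely, a source can imitate any stopping time while producing only strings from a prescribed set of non-negligible probability. Freezing a deviation with deterministic trials is a familiar strategy (see [7]). The entropy estimate below is the one used in Marton's argument [17].

**Lemma 2.** *Let $n$ run through an infinite set of integers, and let $A_n\subseteq\{0,1\}^n$ satisfy $\liminf P_p(A_n)>0$. For every bounded continuous $g$, every $\tau$ and every $\delta>0$, there are sources supported in $A_n$ for large $n$, under which*

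$$\liminf_n\ \mathbb E\,g\Big(\frac{M_n}{ns_n}\Big)\ge\mathbb E\,g(B_\tau)-\delta. \tag{10}$$

*Proof.* Consider first the source $Q_n=P_p(\,\cdot\mid A_n)$. Its relative entropy with respect to $P_p$ is $-\log P_p(A_n)$. The chain rule and Pinsker's inequality give

$$2\,\mathbb E_{Q_n}\sum_{i=1}^n(q_i-p)^2\le-\log P_p(A_n)=O(1).$$

Hence $(ns_n)^{-2}\sum_{i\le nt}q_i(1-q_i)\to t$ in probability for each $t\in[0,1]$.

The martingale invariance principle [13] states that martingales with uniformly vanishing increments, whose predictable variances converge to $t$ in probability, converge in law to Brownian motion. Under $Q_n$, the process $M_{\lfloor nt\rfloor}/(ns_n)$ therefore converges in law to $B$.

Next we simplify $\tau$. Rounding it up to the grid $\{1/k,\dots,1\}$ changes $\mathbb Eg(B_\tau)$ by less than $\delta/2$ when $k$ is large. By backward induction and the Markov property, an optimal stopping time on this grid stops at the first $j/k$ with $B_{j/k}\in D_j$, for some Borel sets $D_j$ with $D_k=\mathbb R$. Approximating each $D_j$ in measure by a finite union of intervals costs less than another $\delta/2$. The payoff is now a bounded function of $(B_{1/k},\dots,B_1)$ that is continuous outside a null set.

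Apply this stopping rule to the values $M_{\lfloor nj/k\rfloor}/(ns_n)$, and let $N$ be the round at which it stops. The convergence in law gives (10) under $Q_n$, with $M_N$ in place of $M_n$.

Finally, modify the source. It follows $Q_n$ up to round $N$, and then outputs a fixed completion of $(T_1,\dots,T_N)$ to a string in $A_n$. Such a completion exists because this prefix has positive $Q_n$-probability. After round $N$ we have $q_i=T_i$, so $M_n=M_N$. ∎

## III. Randomized confidence intervals

We now turn Lemma 1 into rules that require no knowledge of $p$.

**Theorem 1.** *Let $\operatorname{err}(J)\le\alpha$. There are rules, valid for every $n$, such that $J_n\to J$ in law under $P_p$ for every $p\in(0,1)$. They can be chosen nonrandomized if $J$ is constant. If $J=[-\infty,Z]$ with $Z\ge0$ and $\mathbb EZ<\infty$, they are one-sided and $\mathbb E(\bar T-\hat q_-)^+/s_n\to\mathbb EZ$.*

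*Proof.* For $n\le1/\alpha$, report $[0,1]$. Otherwise let $m=\lfloor n^{1/3}\rfloor$, let $p_0$ be the mean of the first $m$ outcomes, and set

$$\theta=n^{-1/4},\qquad\epsilon=1/n,\qquad v=n\big(p_0(1-p_0)+n^{-1/8}\big).$$

Compute $\hat v$ from the remaining $n-m$ outcomes.

Report $[0,1]$ if $\hat v>v$, and also on an independent event of probability $1/(n\alpha)$. In all other cases, draw $J=[a,b]$ from the seed and report

$$\hat q_-=\bar T-\frac{b\sqrt v+m}{n},\qquad\hat q_+=\bar T-\frac{a\sqrt v-m}{n}, \tag{11}$$

with both endpoints projected onto $[0,1]$.

Given the first $m$ outcomes, $p_0$ and $v$ are fixed and the remaining rounds form a source. Since $|M_m|\le m$, Lemma 1 bounds the error probability by

$$\Big(1-\frac1{n\alpha}\Big)\Big(\alpha+\frac1n\Big)\le\alpha.$$

Under $P_p$, Hoeffding's inequality shows that the means of both groups of rounds are within $n^{-1/7}$ of $p$, except with probability $o(1/n)$. Uniformly for $|x|\le1$, we have $-2\theta^{-2}\log\cos(\theta x)=x^2+O(\theta^2)$. On this event, therefore,

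$$\hat v/n=p(1-p)+O(n^{-1/7}),\qquad v/n=p(1-p)+n^{-1/8}+O(n^{-1/7}).$$

Thus (11) is used with probability $1-O(1/n)$. Moreover, $\sqrt v/(ns_n)$ is bounded and tends to 1 in probability, while $m/(ns_n)\to0$. The projection has no effect in the limit, because $\bar T/s_n$ and $(1-\bar T)/s_n$ diverge. This proves the convergence in law. The convergence of the mean follows as well, since reporting $[0,1]$ contributes only $O(1/n)=o(s_n)$.

If $J=[a,b]$ is constant, $\operatorname{err}(J)$ is the probability that $B$ leaves $J$ by time 1 (Appendix A). Hence $\operatorname{err}([a-\delta,b+\delta])<\alpha$ for each $\delta>0$. For large $n$, we can then replace the independent event by a widening $\delta_n\to0$, chosen so that $\operatorname{err}([a-\delta_n,b+\delta_n])\le\alpha-1/n$. For the remaining $n$, report $[0,1]$. ∎

## IV. Optimality

A general rule can make the law of its interval depend on the observed string in any way. The next theorem shows that this produces no further limit laws. In this section, $n$ may be restricted to any infinite set of integers.

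**Theorem 2.** *Fix $p\in(0,1)$, and consider valid rules such that $J_n\to J$ in law under $P_p$. Then $\operatorname{err}(J)\le\alpha$. If the rules are nonrandomized, then almost every value $j$ of $J$, viewed as a constant interval, satisfies $\operatorname{err}(j)\le\alpha$.*

*Proof.* Let $K_n(t)$ be the law of $J_n$ given $T=t$. It depends on the rule and on $p$, but not on the source, because the seed is independent of $T$.

The space of probability measures on $\mathcal J$ is compact and metrizable. Along a subsequence, $K_n(T)$ therefore converges in law under $P_p$ to a random measure $K$. The law of $J$ is $\mathbb EK$.

Let $K_0$ belong to the support of the law of $K$, and let $J_0$ have law $K_0$. We claim that $\operatorname{err}(J_0)\le\alpha$.

Take a continuous function $f$ on $[-\infty,\infty]\times\mathcal J$ with $0\le f(x,j)\le\mathbf 1\{x\notin j\}$, and put $g(x)=\int f(x,j)\,K_0(dj)$. Fix $\delta>0$. Since $f$ is uniformly continuous, the set

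$$\mathcal O=\Big\{K':\ \sup_x\Big|\int f(x,j)\,K'(dj)-g(x)\Big|<\delta\Big\}$$

is an open neighbourhood of $K_0$. The sets $A_n=\{t:K_n(t)\in\mathcal O\}$ thus satisfy $\liminf P_p(A_n)>0$.

For any source supported in $A_n$, validity implies

$$\alpha\ge\mathbb E\int f\Big(\frac{M_n}{ns_n},j\Big)K_n(T)(dj)\ge\mathbb E\,g\Big(\frac{M_n}{ns_n}\Big)-\delta.$$

Lemma 2 now gives $\mathbb Ef(B_\tau,J_0)\le\alpha+2\delta$ for every $\tau$. The set $\{(x,j):x\notin j\}$ is open, so its indicator is an increasing limit of such functions $f$. Letting $\delta\to0$ and then taking this limit proves the claim.

Almost surely, $K$ lies in the support of its law. Averaging over $K$ for each fixed $\tau$ gives $\operatorname{err}(J)\le\alpha$.

For nonrandomized rules, every $K_n(t)$ is a point mass. Point masses form a closed set, so $K$ is almost surely a point mass, and the claim gives the second assertion. ∎

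Define $\rho_0(\alpha)$ by $P(\max_{t\le1}|B_t|\ge\rho_0(\alpha))=\alpha$. For $\alpha\le1/4$, Appendix A gives

$$z(\alpha/3.97)\le\rho_0(\alpha)\le z(\alpha/4). \tag{12}$$

**Corollary 1.** *For any sequence of valid rules, the following hold under $P_p$.*

1. *If $(\hat q_+-\hat q_-)/2\le(c+o_P(1))s_n$, then $c\ge\rho(\alpha)$.*
2. *The mean margin satisfies $\liminf\mathbb E(\bar T-\hat q_-)^+/s_n\ge\mu(\alpha)$.*
3. *If the rules are nonrandomized, then $(\hat q_+-\hat q_-)/2\ge(\rho_0(\alpha)-o_P(1))s_n$ and $\bar T-\hat q_-\ge(z(\alpha/2)-o_P(1))s_n$.*

*Each of the four constants is attained by a sequence of valid rules of the stated kind, simultaneously for all $p\in(0,1)$.*

*Proof.* By compactness, it suffices to consider subsequences along which $J_n$ converges in law to some $J=[a,b]$.

For item 1, we have $b\le a+2c$ almost surely. Theorem 2 then gives, for every $\tau$,

$$\max_uP(|B_\tau-u|\le c)\ge P(B_\tau\in J)\ge1-\alpha.$$

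Hence $c\ge\rho(\alpha)$.

For attainment we use Ky Fan's minimax theorem [14]. It states that $\max_x\inf_y\psi=\inf_y\max_x\psi$ when $\psi$ is concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Take $\psi=P(|B_\tau-U|\le\rho(\alpha))$, where $x$ is the law of an independent $U\in[-\infty,\infty]$ and $y$ is the law of $B_\tau$. The laws $y$ form a convex set because $\tau$ may be randomized. We obtain a $U$ with

$$\operatorname{err}\big([U-\rho(\alpha),\,U+\rho(\alpha)]\big)\le\alpha.$$

Replacing infinite values of $U$ by 0 can only lower the error, and Theorem 1 applies.

For item 2, $Z=b^+$ is feasible in (6), and Fatou's lemma gives the bound. The functional $\operatorname{err}$ is a supremum of the continuous functionals $\mathbb Ef(B_\tau,J)$ used above, so it is lower semicontinuous. So is $\mathbb EZ$ on the laws on $[0,\infty]$. The minimum in (6) therefore exists, and Theorem 1 attains it.

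For item 3, a constant interval $[a,b]$ with error at most $\alpha$ satisfies $b-a\ge2\rho_0(\alpha)$ and $b\ge z(\alpha/2)$, by Appendix A. The lower bounds follow from the second assertion of Theorem 2. They are attained by applying Theorem 1 to $[-\rho_0(\alpha),\rho_0(\alpha)]$ and to $[-\infty,z(\alpha/2)]$. ∎

## V. A simple, nearly optimal interval

The optimal law of the seed is defined only implicitly. We now show that a uniform shift comes close to it. Let $\varphi$ be the Gaussian density, $r(x)=\varphi(x)/\bar\Phi(x)$ its hazard rate, and $H_b$ the first time at which $B$ reaches $b$.

**Proposition 1.** *Let $c,h>0$, let $U$ be uniform on $[-h,h]$, and put*

$$\beta(c,h)=\frac1{2h}\int_{c-h}^{c+3h}\bar\Phi(x)\,dx. \tag{13}$$

*Then $\operatorname{err}([-\infty,U+c])=\beta(c,h)$ and $\operatorname{err}([U-c,U+c])\le2\beta(c,h)$. For $h=0.9/r(c)$, we have $\beta(c,h)\le1.33\,\bar\Phi(c)$.*

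*Proof.* Put $b=c+h$ and $G(x)=P(U+c<x)$. The function $G$ is convex on $(-\infty,b]$ and attains its maximum 1 at $b$. Thus $G(B_{t\wedge H_b})$ is a bounded submartingale, and

$$\mathbb EG(B_\tau)\le\mathbb EG(B_{\tau\wedge H_b})\le\mathbb EG(B_{1\wedge H_b}).$$

By the reflection formula (A3), the last expression equals

$$\frac1{2h}\int_{c-h}^{b}\big[\bar\Phi(y)+\bar\Phi(2b-y)\big]dy=\beta(c,h).$$

The two-sided claim follows from symmetry and a union bound. For $h=0.9/r(c)$, (A2) gives

$$\frac{\beta(c,h)}{\bar\Phi(c)}\le\frac{e^{0.9}-e^{-2.7}}{1.8}=1.3291\ldots\qquad∎$$

Extending the integral in (13) to infinity would give the factor $e/2\approx1.36$. That weaker estimate is the randomized Markov inequality of Ramdas and Manole [10], applied to a hinge function as used by Bentkus [11].

At $p_0=1/2$, the statistic (8) is constant. Lemma 1 and Proposition 1 then give an interval of fixed width: for every $n$ and every source,

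$$P\left(\Big|\bar T-\frac{U\sqrt v}{n}-\bar q\Big|>\frac{c\sqrt v}{n}\right)\le2\beta(c,h)+\epsilon,\qquad v=\frac2{\theta^2}\Big(\log\frac1\epsilon-n\log\cos\frac\theta2\Big). \tag{14}$$

For the lower bounds, we need a single stopping time that works against every law of the seed. We stop at a random level, whose density is chosen so that moving the interval brings no advantage.

**Lemma 3.** *Let $0<w\le c$ and $r=r(c)$, and put*

$$\gamma=\frac{r^2}{1+(rw-1)e^{rw}},\qquad R=\gamma\int_0^wxe^{-rx-2x^2}dx,\qquad k=\Big(c-\frac w2\Big)\Big(r-\frac w2\Big).$$

*If $k(1+R)>\gamma$, there is a $\tau$ such that, for all $u\in\mathbb R$,*

$$P(|B_\tau-u|>c)\ge\min\Big\{\tfrac12,\ 2(1+R)\bar\Phi(c)-4\bar\Phi(2c)\Big\}. \tag{15}$$

*Proof.* Let $X$ be independent of $B$, with probability density $\nu(x)=\gamma xe^{rx}\mathbf 1\{0\le x\le w\}$, and put $b=c+X$. By (A3),

$$S(y):=P(B_{1\wedge H_b}>y)=\mathbb E\big[(\bar\Phi(y)+\bar\Phi(2b-y))\mathbf 1\{b>y\}\big].$$

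Define $F(u)=S(c-u)+S(c+u)$ for $0\le u\le c$. By (A2),

$$F(0)=2\bar\Phi(c)+2\,\mathbb E\bar\Phi(c+2X)\ge2(1+R)\bar\Phi(c). \tag{16}$$

We show that $F$ is nondecreasing. Put

$$D(y)=\mathbb E\big[(\varphi(y)-\varphi(2b-y))\mathbf 1\{b>y\}\big].$$

Both $S$ and $D$ are Lipschitz. For almost every $y\ge0$,

$$-S'(y)=D(y)+2\bar\Phi(y)\nu(y-c),$$

$$-D'(y)=\mathbb E\big[\big(y\varphi(y)+(2b-y)\varphi(2b-y)\big)\mathbf 1\{b>y\}\big]\ge y\,r(y)S(y).$$

The last step uses that $x\,r(x)$ increases on $[0,\infty)$.

By (A1), $y\,r(y)\ge(c-x)(r-x)\ge0$ for $y=c\pm x$ and $0\le x\le c$. By (A2), $\bar\Phi(c+u)\nu(u)\le\gamma u\bar\Phi(c)$. Therefore

$$\begin{aligned}F'(u)&=D(c-u)-D(c+u)-2\bar\Phi(c+u)\nu(u)\\&\ge\int_0^u(c-x)(r-x)F(x)\,dx-2\gamma u\bar\Phi(c)\,\mathbf 1\{u\le w\}.\end{aligned} \tag{17}$$

This is nonnegative for $u>w$.

For $u\le w$, convexity gives $\int_0^u(c-x)(r-x)\,dx\ge ku$. Hence $F'(u)\ge0$ as long as $F\ge2\gamma\bar\Phi(c)/k$ on $[0,u]$. By (16) and the hypothesis, $F$ starts strictly above this level, so it can never descend to it. Thus $F\ge F(0)$ on $[0,c]$.

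Now take $\tau=1\wedge H_b\wedge H_{-b}$. For $y\ge0$, the event $\{B_{1\wedge H_b}>y\ge B_\tau\}$ requires $B$ to reach $-b$ and then return to 0 by time 1. This has probability at most $2\bar\Phi(2c)$. Since $B_\tau$ is symmetric, for $|u|\le c$ we obtain

$$P(|B_\tau-u|>c)\ge F(|u|)-4\bar\Phi(2c).$$

For $|u|>c$, the interval $[u-c,u+c]$ lies on one side of 0, and is missed with probability at least $1/2$. ∎

**Lemma 4.** *For every sufficiently large $c$, there is a $\tau$ such that*

$$P(B_\tau>y)\ge1.25\,\bar\Phi(c)\big(1-c(y-c)\big)\qquad\text{for all }y\ge0. \tag{18}$$

*Proof.* Put $a=1-\sqrt2$ and $C=2(\sqrt2-1)e^{\sqrt2-1}=1.2535\ldots$ Let $Y$ be independent of $B$, with density $\frac C4(1+2x-x^2)e^x$ on $[a,1]$. For $a\le x\le1$ and $d=1-x$, differentiation verifies that

$$P(Y>x)=\frac C2e^{x}\Big(d+\frac{d^2}2\Big),\qquad\mathbb E\big[e^{-2Y}\mathbf 1\{Y>x\}\big]=\frac C2e^{-x}\Big(d-\frac{d^2}2\Big).$$

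The first formula equals 1 at $x=a$, which confirms the normalization.

The function

$$s(x)=\mathbb E\big[(e^{-x}+e^{x-2Y})\mathbf 1\{Y>x\}\big]$$

thus equals $C(1-x)$ on $[a,1]$. On $(-\infty,a]$ it is convex, with left derivative $-C$ at $a$. Hence $s(x)\ge C(1-x)$ for all $x\le1$.

Take $\tau=1\wedge H_{c+Y/c}$ and write $y=c+x/c$. By (A3),

$$P(B_\tau>y)=\mathbb E\Big[\Big(\bar\Phi\big(c+\tfrac xc\big)+\bar\Phi\big(c+\tfrac{2Y-x}c\big)\Big)\mathbf 1\{Y>x\}\Big].$$

By (A1) and (A2), $e^x\,\bar\Phi(c+x/c)/\bar\Phi(c)\to1$ uniformly on bounded sets as $c\to\infty$. Since $C>1.25$, this proves (18) for $-2\le x\le1$ and large $c$. For $x>1$, the right side of (18) is negative.

It remains to treat $-c^2\le x\le-2$. For large $c$, we have $\bar\Phi(c-2/c)\ge7\bar\Phi(c)$. Convexity of $\bar\Phi$ on $[0,\infty)$ then gives

$$P(B_\tau>y)\ge\bar\Phi(c+x/c)\ge(1+3|x|)\bar\Phi(c)\ge1.25(1-x)\bar\Phi(c).\qquad∎$$

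**Theorem 3.** *For $0<\alpha\le1/4$,*

$$z(\alpha/2)<\rho(\alpha)\le z(\alpha/2.66)<\rho_0(\alpha),\qquad z(\alpha)<\mu(\alpha)\le z(\alpha/1.33)<z(\alpha/2). \tag{19}$$

*For all sufficiently small $\alpha$,*

$$\rho(\alpha)\ge z(\alpha/2.58),\qquad\mu(\alpha)\ge z(\alpha/1.25). \tag{20}$$

*Moreover, $2.03<\rho(0.05)\le2.07$ and $\mu(0.05)\le1.76$.*

*Proof.* We treat four points in turn.

*Upper bounds.* Apply Proposition 1 with $c=z(\alpha/2.66)$ and with $c=z(\alpha/1.33)$. In the second case $c>0.8$ and $r(c)>1.36$. Hence $h=0.9/r(c)<c$, so $Z=U+c$ is nonnegative, with mean $c$. The comparison with $\rho_0$ follows from (12).

*Strict lower bounds.* Let $Z$ attain the minimum in (6). Taking $\tau=1$ and using Jensen's inequality gives

$$\alpha\ge\mathbb E\bar\Phi(Z)\ge\bar\Phi(\mu(\alpha)).$$

The second inequality is strict unless $Z$ is constant, and in that case $\alpha\ge2\bar\Phi(\mu(\alpha))$. So $\mu(\alpha)>z(\alpha)$.

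For $\rho$, put $c=z(\alpha/2)$ and choose $\eta>0$ with $P(\max_{t\le1}|B_t|\ge c+\eta)>\alpha$. Let $\tau=1\wedge H_{c+\eta}\wedge H_{-c-\eta}$ with probability $\delta$, and $\tau=1$ otherwise.

If $|u|<\eta$, the interval $[u-c,u+c]$ contains neither stopping level. It is missed with probability greater than $\alpha$ in the first case, and at least $\alpha$ in the second. If $|u|\ge\eta$, it is missed with probability at least $(1-\delta)P(|B_1-\eta|>c)$, which exceeds $\alpha$ for small $\delta>0$. Hence $\rho(\alpha)>c$.

*High confidence levels.* In Lemma 3, take $c=z(\alpha/2.58)$ and $w=0.91/r$. As $\alpha\to0$,

$$\frac k{r^2}\to1,\qquad\frac\gamma{r^2}=\frac1{1-0.09e^{0.91}}=1.2879\ldots,\qquad R\to\frac{1-1.91e^{-0.91}}{1-0.09e^{0.91}}=0.2977\ldots$$

The hypothesis of the lemma therefore holds for small $\alpha$, and the right side of (15) eventually exceeds $2.58\,\bar\Phi(c)=\alpha$. This proves the first part of (20).

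For the second part, apply Lemma 4 with $c=\mu(\alpha)$, which tends to infinity as $\alpha\to0$. Averaging (18) over $y=Z$ gives $\alpha\ge1.25\,\bar\Phi(\mu(\alpha))$.

*The 95% level.* Using $\int_x^\infty\bar\Phi=\varphi(x)-x\bar\Phi(x)$, we find

$$2\beta(2.07,0.37)<0.049,\qquad\beta(1.76,0.42)<0.0495.$$

These give the two upper bounds.

For the lower bound, take $c=2.03$ and $w=0.45$ in Lemma 3. Then $r\approx2.400$, $\gamma<4.67$, $k>3.92$ and $R>0.2$, so $k(1+R)>4.70>\gamma$. Since $\bar\Phi(2.03)>0.0211$ and $4\bar\Phi(4.06)<0.0002$, the right side of (15) exceeds $0.0504$. ∎

## VI. Illustrations

Table I compares the limiting constants at $\alpha=0.05$.

| Rule | Valid for | Mean one-sided margin | Two-sided half-width |
|---|---|---|---|
| Buehler-optimal bounds [1, 2] | independent trials | 1.645 | 1.960 |
| Best randomized rule | every source | between 1.64 and 1.76 | between 2.03 and 2.07 |
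| Best nonrandomized rule | every source | 1.960 | 2.241 |
| Kato's inequality [5], correct guess | every source | 2.448 | 2.716 |

*Table I. Limits under $P_p$, in units of $s_n$. In the first and last rows, the two-sided interval combines two one-sided bounds with error $\alpha/2$ each.*

The number of rounds needed for a given precision is asymptotically proportional to the square of these constants. For two-sided intervals, dependence thus costs 31% more rounds without a seed, and between 7% and 12% more with one. For one-sided bounds, the cost falls from 42% to less than 15%.

### A. A finite experiment

Take $n=10^4$, $\theta=0.6$, $\epsilon=10^{-3}$, $c=2.07$ and $h=0.37$ in (14), so that $v\approx2576.8$. The resulting interval has half-width $0.01051$. Its centre is $\bar T$, shifted uniformly by up to about $0.00188$ in either direction. It covers $\bar q$ with probability at least 95% for every source.

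Without the shift, the same width is insufficient. Consider a source that tosses fair coins until $|M_i|=105.5$ and is deterministic afterwards. It defeats the centred interval with probability about $0.07$.

The seed must be independent of the data, which is ensured by drawing it once, after the last round. By item 3 of Corollary 1, the asymptotic gain cannot be recovered by computing the shift from the observed string.

### B. Application to the bound for independent trials

For $\alpha\le1/4$ and at least two successes, $\hat q^f$ is the Clopper–Pearson bound [1, 2]. Hence $(\bar T-\hat q^f)/s_n\to z(\alpha)$ in probability under $P_p$. Since $z(\alpha)<z(\alpha/2)$, item 3 of Corollary 1 shows that $\hat q^f$ violates (2) for all sufficiently large $n$.

Theorem 2 also limits every possible repair. Let $[a,b]$ be a limit in law of the rescaled intervals of valid rules. Stopping just above $z(\alpha)$ gives $2\alpha\,P(b\le z(\alpha))\le\alpha$. It follows that

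$$\limsup_{n\to\infty}P_p\big(\hat q_-\ge\hat q^f\big)\le\frac12. \tag{21}$$

A rule valid for all sources, randomized or not, is therefore asymptotically weaker than $\hat q^f$ on at least half of the i.i.d. experiments.

## Appendix A: Gaussian tails and reflection

The Gaussian hazard rate has the standard properties (see [16])

$$r(x)>x,\qquad0<r'(x)<1,\qquad r(x)/x\to1\ \text{ as }x\to\infty. \tag{A1}$$

Since $(\log\bar\Phi)'=-r$, they imply, for all real $c$ and $x$,

$$e^{-r(c)x-x^2/2}\le\frac{\bar\Phi(c+x)}{\bar\Phi(c)}\le e^{-r(c)x}. \tag{A2}$$

For $b>0$, the reflection principle shows that $B_{1\wedge H_b}$ has an atom of mass $2\bar\Phi(b)$ at $b$, and density $\varphi(y)-\varphi(2b-y)$ below $b$. Thus

$$P(B_{1\wedge H_b}>y)=\big(\bar\Phi(y)+\bar\Phi(2b-y)\big)\mathbf 1\{y<b\}. \tag{A3}$$

For a constant interval $[a,b]$, $\operatorname{err}([a,b])$ equals the probability that $B$ leaves $[a,b]$ by time 1. Indeed, it cannot be larger, and this value is approached by stopping at a small distance outside the interval. This probability is at least $\min\{1,2\bar\Phi(b)\}$. For a given length, it is smallest when the interval is centred, because translating a symmetric convex set cannot increase its centred Gaussian measure [15].

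Finally, reflection gives

$$4\bar\Phi(y)-4\bar\Phi(3y)\le P\Big(\max_{t\le1}|B_t|\ge y\Big)\le4\bar\Phi(y).$$

For $\alpha\le1/4$, the point $y=\rho_0(\alpha)$ satisfies $y\ge z(1/8)>1.15$. By (A1), $\bar\Phi(3y)\le e^{-4y^2}\bar\Phi(y)<0.006\,\bar\Phi(y)$. This proves (12).
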